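# Contextual Online False Discovery Proportion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online multiple testing, hypotheses arrive one at a time, each with a p-value and a vector of contextual features, and each must be decided on arrival. Chen and Kasiviswanathan proved that, under independence, every monotone contextual generalized alpha-investing rule keeps the *mean* of the false discovery proportion (FDP) below a level $\alpha$ at every fixed time. The known high-probability bounds on the FDP make no use of monotonicity, and they lose a constant factor or an iterated logarithm.

We show that the assumptions of that theorem control the entire upper tail. Let $V$ and $R$ count the false discoveries and all discoveries. For monotone rules of LORD type we prove $\mathbb E[V(V-1)\cdots(V-k+1)/(R\vee1)^k]\le\alpha^k$ for every $k$, where $k=1$ is false discovery rate control. For every monotone rule, an uncorrected Poisson quantile is a finite-sample confidence bound for $V$. For the full class of Chen and Kasiviswanathan, we prove an exponential inequality that implies their theorem and gives $\mathrm{FDP}\le\alpha+O(R^{-1/2})$ at any fixed confidence level. Finally, we construct a context-weighted rule with $\Pr[\mathrm{FDP}>\alpha]\le\delta$ whose budget is optimal to second order.

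## 1 Introduction

When many hypotheses are tested, the usual measure of error is the fraction of rejections that are false, called the *false discovery proportion* (FDP). Its expectation is the *false discovery rate* (FDR) of Benjamini and Hochberg (1995). In a stream of A/B tests or clinical trials, each decision is due before the next p-value is seen. Foster and Stine (2008) introduced alpha-investing for this online problem, and Aharoni and Rosset (2014) generalized it. Javanmard and Montanari (2018) and Ramdas et al. (2017) proved FDR control for the *monotone* rules in this family, those in which an extra discovery never lowers a later significance level.

Chen and Kasiviswanathan (2019) allowed the levels to depend on contextual features. Their main theorem states that every monotone *contextual generalized alpha-investing* (CGAI) rule controls the FDR under independence.

An analyst sees only one run, however, and a bound on the mean says little about it. The best available confidence bounds for the online FDP come from martingale inequalities (Katsevich and Ramdas, 2020; Meah et al., 2024; Fischer and Ramdas, 2024). These cover arbitrary rules and all times at once, and they pay for that generality. We show that a monotone rule examined at a fixed time need not pay this price. Our contributions are the following.

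**(1) All Moments.** For monotone rules of LORD type, we extend the FDR bound to every factorial moment, with the best possible constant (Theorem 1).

**(2) An Exact Poisson Bound.** For any monotone rule, the number of false discoveries exceeds the $(1-\delta)$-quantile of a Poisson law with probability at most $\delta$. The parameter of this law is computed from the same run, and no correction for adaptivity is needed (Theorem 2).

**(3) Concentration for the Whole Class.** Every monotone CGAI rule satisfies an exponential inequality whose first-order term is the theorem of Chen and Kasiviswanathan (Theorem 3). For rules of LORD type it gives, with probability at least $1-\delta$,
$$\mathrm{FDP}\le\alpha+\sqrt{\frac{2\alpha\log(1/\delta)}{R\vee1}}+\frac{\log(1/\delta)}{3(R\vee1)}.$$

**(4) Exceedance Control and Optimality.** We give a context-weighted rule with both $\mathrm{FDR}\le\alpha$ and $\Pr[\mathrm{FDP}>\alpha]\le\delta$. After $r$ discoveries it has earned $\alpha r-z_\delta\sqrt{\alpha r}+O(1)$, against $\alpha r$ for FDR control alone (Theorem 4). The normal quantile $z_\delta$ cannot be lowered (Proposition 1). Without monotonicity, an iterated logarithm in the FDP bound is unavoidable (Proposition 2).

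### 1.1 Related Work in the Offline Setting

Ferreira and Zwinderman (2006) computed the moments of the FDP of the Benjamini–Hochberg procedure by removing several p-values at a time. Theorem 1 is an online counterpart, and its proof starts with the same device. The additional difficulty online is that each removed p-value can change all later levels.

Lehmann and Romano (2005) controlled the probability that the FDP exceeds a threshold. Guo and Romano (2007) sharpened this under independence using binomial tails, and Döhler and Roquain (2020) treated weighted and heterogeneous tests. Theorem 4 plays a similar role for streams.

### 1.2 Notation and Organization

We write $[n]=\{1,\dots,n\}$ and $(v)_k=v(v-1)\cdots(v-k+1)$, and we set $0/0=0$. Binary vectors are ordered coordinatewise and identified with sets. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. The arrival times of a unit-rate Poisson process $N$ are $\sigma_1<\sigma_2<\cdots$. For $\delta\in(0,1)$, define $\Gamma_v$ by $\Pr[\sigma_v\le\Gamma_v]=\delta$, with $\Gamma_0=0$. This sequence is increasing.

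**Organization.** Section 2 reviews the model and the known guarantees. Section 3 states the main results, Section 4 gives the context-weighted rule, and Section 5 treats optimality. Proofs are in the appendices.

## 2 Online False Discovery Proportion Control: A Survey

At time $t$ we observe a p-value $P_t\in[0,1]$ and a context $X_t\in\mathcal X$. The label $H_t$, which is $0$ for a null, is unobserved. A *contextual rule* sets
$$\alpha_t=\alpha_t(R_1,\dots,R_{t-1},X_1,\dots,X_t)\in[0,1),\qquad R_t=\mathbf 1\{P_t\le\alpha_t\}.$$
It is *monotone* if, for fixed contexts, each $\alpha_t$ is nondecreasing in $R_1,\dots,R_{t-1}$. Put
$$R(T)=\sum_{t\le T}R_t,\qquad V(T)=\sum_{t\le T:\,H_t=0}R_t,\qquad A(T)=\sum_{t\le T}\alpha_t .$$
We drop the argument $T$ when it is fixed. With $\bar R=R\vee1$, we have $\mathrm{FDP}=V/\bar R$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

**Assumption 1.** Let $\mathcal Z$ be the sigma-field generated by all contexts, all labels and all non-null p-values. Given $\mathcal Z$, the null p-values are independent, and each satisfies $\Pr[P_t\le u\mid\mathcal Z]\le u$ for $u\in[0,1]$.

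This is the independence assumption of Chen and Kasiviswanathan, in the joint form that their proof uses. It places no restriction on the dependence among contexts and non-null p-values.

**Contextual Generalized Alpha-Investing Rules.** Fix $0<w_0<\alpha<1$ and let $b_t=\alpha-w_0\mathbf 1\{R(t-1)=0\}$. A CGAI rule has penalties $\phi_t\ge0$ and rewards $\psi_t\ge0$, which are functions of the same arguments as $\alpha_t$. They satisfy
$$W(0)=w_0,\qquad W(t)=W(t-1)-\phi_t+R_t\psi_t,\qquad \phi_t\le W(t-1),\tag{1}$$
$$\psi_t\le\phi_t+b_t,\qquad \alpha_t(1-b_t+\psi_t)\le\phi_t.\tag{2}$$
Theorem 1 of Chen and Kasiviswanathan (2019) says that a monotone CGAI rule has $\sup_T\mathrm{FDR}(T)\le\alpha$.

We call $C_t=\phi_t+R_t(b_t-\psi_t)$ the *net charge* of test $t$. Since $W(T)\ge0$, conditions (1) and (2) give
$$C_t\ge0,\qquad \sum_{t\le T}C_t=w_0+\sum_{t\le T}b_tR_t-W(T)\le\alpha\bar R.\tag{3}$$

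**Rules of LORD Type.** A CGAI rule is of *LORD type* if $\phi_t=\alpha_t$, as in LORD, LORD++ and their context-weighted versions. Then (2) forces $\psi_t\le b_t$, so
$$C_t\ge\alpha_t\qquad\text{and}\qquad A\le\alpha\bar R.\tag{4}$$

**High-Probability Bounds.** Katsevich and Ramdas (2020) showed that, with probability at least $1-\delta$,
$$V(T)\le\frac{\log(1/\delta)}{\log(1+\log(1/\delta))}\,\bigl(1+A(T)\bigr)\quad\text{for all }T.$$
A tuning parameter trades the leading factor against the additive term, but the factor always exceeds one. SupLORD (Xu and Ramdas, 2022) turns this bound into a rule that controls the exceedance probability, improving on a rule of Javanmard and Montanari (2018). Its long-run reward is divided by the same factor.

Meah et al. (2024) removed the factor. Under (4) and for fixed $\delta$, their Freedman-type bound on $\mathrm{FDP}-\alpha$ has order $\sqrt{\alpha\log\log R/R}$. Fischer and Ramdas (2024) improved both families of bounds by online closed testing. These bounds are uniform in time and need only conditionally valid p-values, so our results do not subsume them. Our improvement is for the setting of the FDR theorem above.

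**Bounds on the Mean.** Fisher (2021) and Kuang et al. (2026) weaken the independence assumption behind online FDR control. Xu et al. (2026) bound the expected supremum of the FDP under arbitrary dependence for a different family of rules. These results concern first moments.

## 3 Contextual Online FDP Control

The proofs for this section are in Appendix A.

**Definition 1 (Contextual Online FDP Control Problem).** Given a contextual rule and $\delta\in(0,1)$, find observable quantities $\overline{\mathrm{FDP}}(T)$, as small as possible, such that $\sup_T\Pr[\mathrm{FDP}(T)>\overline{\mathrm{FDP}}(T)]\le\delta$.

After conditioning on $\mathcal Z$, a monotone rule is described by the following object. A *monotone system* is a family of nondecreasing functions $a_1,\dots,a_n:\{0,1\}^n\to[0,\infty)$ in which $a_i$ depends only on the first $i-1$ coordinates. We write $a(S)=\sum_ia_i(S)$.

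Our first lemma is deterministic. We prove it by showing that its terms are probabilities of disjoint events for a random chain of sets, in the spirit of Lubell's (1966) proof of Sperner's theorem.

**Lemma 1 (Chain Inequality).** *For every monotone system and every integer $k\ge1$,*
$$\sum_{S\subseteq[n],\,|S|=k}k!\prod_{i\in S}\frac{a_i(S)}{a(S)}\le1.$$

Earlier proofs of online FDR control leave out one p-value at a time. Lemma 1 lets us leave out $k$.

**Theorem 1 (Moment Control).** *Under Assumption 1, every monotone contextual rule satisfies $\mathbb E[(V)_k/A^k]\le1$ for all integers $T,k\ge1$. In particular, every monotone CGAI rule of LORD type satisfies*
$$\sup_T\ \mathbb E\left[\frac{V(T)(V(T)-1)\cdots(V(T)-k+1)}{(R(T)\vee1)^k}\right]\le\alpha^k\qquad\text{for all }k\ge1.$$

A Poisson variable with mean $A$ has factorial moments $A^k$, so Theorem 1 suggests comparing quantiles as well. That comparison needs a separate argument.

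Let $(\ell_i)$ be a monotone system, and let a locally finite set of points in $(0,\infty)$ be given. A *reader with allowances* $(\ell_i)$ starts at $0$ and takes $n$ steps. In step $i$ it moves right until it either meets a new point, recording $Y_i=1$, or has travelled the distance $\ell_i(Y)$, recording $Y_i=0$. Let $J_v(s)$ be the probability that it reaches $s$ when $(0,s)$ contains exactly $v$ independent uniform points.

**Lemma 2 (Two-Ended Coupling).** *For each $v\ge0$, the function $J_v$ is nonincreasing on $(0,\infty)$.*

The obvious coupling fails here, because larger allowances change which step finds which point. We avoid this by letting the faster reader spend its extra allowance at the far end of the interval.

Define the *exposure* of a run and the Poisson quantile by
$$\Lambda(T)=\sum_{t\le T}-\log\bigl(1-\min\{P_t,\alpha_t\}\bigr),\qquad q_\delta(s)=\min\{j\in\mathbb Z_{\ge0}:\Pr[N(s)>j]\le\delta\}.$$
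The exposure is the total time on test used in life testing (Epstein and Sobel, 1953). A uniform null contributes exactly $\alpha_t$ to it in conditional expectation, and a strong signal contributes almost nothing.

**Theorem 2 (Exact Poisson Bound).** *Under Assumption 1, every monotone contextual rule satisfies*
$$\sup_T\ \Pr\bigl[V(T)>q_\delta(\Lambda(T))\bigr]\le\delta\qquad\text{for all }\delta\in(0,1).$$
*Any nondecreasing function $q$ that can replace $q_\delta$ in this statement has $q(s)\ge q_\delta(s)$ for all $s>0$.*

Thus $q_\delta(\Lambda)/\bar R$ solves the problem of Definition 1, and $q_\delta(s)=s+z_\delta\sqrt s+O(1)$. The classical Poisson limit for a fixed exposure (Garwood, 1936) remains valid on this side, although the exposure here depends on the false discoveries themselves.

We now bound the FDP of a general CGAI rule in terms of $R$ alone. Monotonicity constrains only the levels, so the penalties and rewards may react to the past arbitrarily within (1) and (2). The constant $\kappa$ below accounts for this. Let $h(\theta)=e^\theta-1-\theta$.

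**Theorem 3 (FDP Concentration).** *Under Assumption 1, consider a monotone CGAI rule whose levels are at most $\eta<1$, and put*
$$\kappa=\frac1{(1-\alpha)(1-\eta)},\qquad c=\frac2{1-\eta}.$$
*If the rule is of LORD type, one may instead take $\eta=0$, $\kappa=1$ and $c=1/3$, whatever the size of the levels. Fix $T$ and let $D=V-\alpha\bar R$.*

*(a) Let $\theta_0,\theta_1,\ldots\ge0$ be such that, for each $r$, either $\theta_{r+1}=\theta_r$ or $\theta_{r+1}\le\theta_r/\kappa$. Then*
$$\mathbb E\exp\Bigl\{\bigl[(1-\eta)\theta_R-\eta h(\theta_R)\bigr]D-\alpha\bar R\,h(\theta_R)\Bigr\}\le1.$$

*(b) For every $x>0$, with probability at least $1-e^{-x}$,*
$$\mathrm{FDP}(T)\le\alpha+\frac{\kappa}{1-\eta}\left(\sqrt{\frac{2\alpha x}{\bar R}}+\frac{cx}{\bar R}\right).$$

The parameter in (a) is tuned to the final number of discoveries, and no union bound is taken.

**Remark 1.** Part (a) implies the theorem of Chen and Kasiviswanathan. The proof of (a) is conditional on $\mathcal Z$. Given $\mathcal Z$, the levels up to time $T$ take finitely many values, so a suitable $\eta<1$ exists. Take $\theta_r=\varepsilon\mathbf 1\{r\le k\}$, apply $e^y\ge1+y$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives $\mathbb E[D\,\mathbf 1\{R\le k\}\mid\mathcal Z]\le0$. Since $1/\bar R=\sum_{k\ge1}\mathbf 1\{R\le k\}/(k(k+1))$, we obtain $\mathbb E[D/\bar R]\le0$, that is, $\mathrm{FDR}(T)\le\alpha$.

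**Remark 2.** Theorem 2 and the first claim of Theorem 1 also hold within any subgroup $I\subseteq[T]$ determined by the contexts, with $V$, $A$ and $\Lambda$ summed over $I$. In the proofs, add the p-values outside $I$ to $\mathcal Z$ and treat them as non-nulls.

## 4 Context-weighted Rules with Exceedance Control

Theorem 2 can also be used to design rules. Write $\ell_t=-\log(1-\alpha_t)$. We say that a rule *obeys the budget* $B$, where $B$ is nonnegative and nondecreasing, if
$$\sum_{i\le t}\ell_i\le B(R(t-1))\qquad\text{for all }t.$$

Fix $\delta\in(0,1/2)$ and $0<w_0<\min\{\alpha,\Gamma_1\}$. Let $B_\delta$ be the greatest convex minorant, on the nonnegative integers, of the sequence
$$\beta(0)=w_0,\qquad \beta(r)=\min\{\alpha r,\ \Gamma_{\lfloor\alpha r\rfloor+1}\}\quad(r\ge1).$$
Put $c_r=B_\delta(r)-B_\delta(r-1)$ for $r\ge1$, and $c_0=0$.

Choose a weight function $\omega:\mathcal X\to[0,\infty)$ and a distribution function $G$ with $G(0)=0$. For $0\le s<t$ let
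$$\Omega_t=\sum_{i\le t}\omega(X_i),\qquad \gamma_{s,t}=G(\Omega_t-\Omega_s)-G(\Omega_{t-1}-\Omega_s).$$
A context with a large weight receives a larger share $\gamma_{s,t}$ of the reward earned at time $s$. The shares of each reward sum to at most one, so the levels never need to be truncated by the current wealth.

> **Context-weighted Poisson LORD:**
> $$\ell_t=w_0\gamma_{0,t}+\sum_{1\le s<t}R_s\,c_{R(s)}\,\gamma_{s,t},\qquad \phi_t=\alpha_t=1-e^{-\ell_t},\qquad \psi_t=c_{R(t-1)+1}.$$

**Theorem 4 (Exceedance Control).** *Under Assumption 1, every monotone rule that obeys the budget $B_\delta$ satisfies*
$$\sup_T\Pr[\mathrm{FDP}(T)>\alpha]\le\delta\qquad\text{and}\qquad\sup_T\mathrm{FDR}(T)\le\alpha.$$
*Context-weighted Poisson LORD is a monotone CGAI rule that obeys this budget. Moreover,*
$$B_\delta(r)=\alpha r-z_\delta\sqrt{\alpha r}+O(1).$$

The proof is in Appendix B. Since $B_\delta$ is convex, the rewards $c_r$ increase to $\alpha$, the reward of LORD++.

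## 5 Optimality of the Bounds

Theorem 2 contains its own converse. A single construction handles the remaining constants. The proofs for this section are in Appendix C.

**Proposition 1.** *Let $z\ge0$ and $y\in\mathbb R$. Let $B$ be a budget with $B(r)\ge\alpha r-z\sqrt{\alpha r}$ for all large $r$. For each large $m$ there are a monotone rule obeying $B$, a stream satisfying Assumption 1, and a time $T_m$ with $R(T_m)\ge m$, such that*
$$\liminf_{m\to\infty}\ \Pr\Bigl[\mathrm{FDP}(T_m)>\alpha+y\sqrt{\alpha/R(T_m)}\Bigr]\ge\Phi(-y-z).$$

When $B(0)=w_0$ and $B(r)=\alpha r$ for $r\ge1$, these are CGAI rules of LORD type with $\psi_t=b_t$. We draw three conclusions.

1. *The constant $\alpha^k$ in Theorem 1 is optimal for every $k$.* Take $z=0$, use $(V)_k/\bar R^k\ge(\mathrm{FDP}-k/m)_+^k$, and let $m\to\infty$ and then $y\to-\infty$.
2. *For rules of LORD type, the constant $2$ under the root in Theorem 3(b) is optimal.* Take $z=0$ and use $-\log\Phi(-y)\sim y^2/2$ as $y\to\infty$.
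3. *The coefficient $z_\delta$ in Theorem 4 is optimal.* With $y=0$ and $z<z_\delta$, some monotone rule obeying $B$ has $\Pr[\mathrm{FDP}>\alpha]>\delta$.

The next result shows that an argument valid for all predictable levels cannot yield Theorem 3(b).

**Proposition 2 (Separation).** *Let $K<\sqrt{2(1-\alpha)}$ and $r_0\ge3$. There are a non-monotone CGAI rule of LORD type and a stream satisfying Assumption 1 such that*
$$\lim_{T\to\infty}\Pr\left[R(T)\ge r_0\ \text{ and }\ \mathrm{FDP}(T)>\alpha+K\sqrt{\frac{\alpha\log\log R(T)}{R(T)}}\right]=1.$$

## 6 Conclusion

Monotonicity was introduced into online testing to bound a mean. It plays a similar part in adaptive sampling, where it determines the sign of the bias of a sample mean (Nie et al., 2018; Shin et al., 2019). We have shown that it also bounds the factorial moments and upper quantiles of the number of false discoveries by their Poisson values.

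The results concern a time $T$ fixed in advance. Weights may be trained on independent data, but training them on the tested stream can destroy monotonicity, and that case is not covered. For CGAI rules not of LORD type, we do not claim the moment bound $\alpha^k$ for $k\ge2$, or that the constants in Theorem 3 are optimal.

## References

- Aharoni, E. and Rosset, S. (2014). Generalized α-investing: definitions, optimality results and application to public databases. *J. R. Stat. Soc. B* 76.
- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.
- Chen, S. and Kasiviswanathan, S. (2019). Contextual online false discovery rate control. arXiv:1902.02885.
- Döhler, S. and Roquain, E. (2020). Controlling the false discovery exceedance for heterogeneous tests. *Electron. J. Stat.* 14.
- Epstein, B. and Sobel, M. (1953). Life testing. *J. Amer. Statist. Assoc.* 48.
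- Ferreira, J. A. and Zwinderman, A. H. (2006). On the Benjamini–Hochberg method. *Ann. Statist.* 34.
- Fischer, L. and Ramdas, A. (2024). Admissible online closed testing must employ e-values. arXiv:2407.15733.
- Fisher, A. (2021). Online false discovery rate control for LORD & SAFFRON under positive, local dependence. arXiv:2110.08161.
- Foster, D. and Stine, R. (2008). α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B* 70.
- Garwood, F. (1936). Fiducial limits for the Poisson distribution. *Biometrika* 28.
- Guo, W. and Romano, J. (2007). A generalized Sidak–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.* 6.
- Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.* 46.
- Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48.
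- Kuang, Q., Gang, B. and Xia, Y. (2026). SCORE: a unified framework for overshoot refund in online FDR control. arXiv:2601.20386.
- Lehmann, E. L. and Romano, J. (2005). Generalizations of the familywise error rate. *Ann. Statist.* 33.
- Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* 1.
- Meah, I., Blanchard, G. and Roquain, E. (2024). False discovery proportion envelopes with m-consistency. arXiv:2306.07819.
- Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Ramdas, A., Yang, F., Wainwright, M. and Jordan, M. (2017). Online control of the false discovery rate with decaying memory. *NeurIPS*.
- Shin, J., Ramdas, A. and Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.
- Xu, Z., Fischer, L. and Ramdas, A. (2026). Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
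- Xu, Z. and Ramdas, A. (2022). Dynamic algorithms for online multiple testing. arXiv:2010.13953.

## Appendix A: Missing Details from Section 3

**Reduction to a Monotone System.** Fix $T$ and condition on $\mathcal Z$ throughout. Let $t_1<\dots<t_n$ be the null indices in $[T]$. Let $F_i$ be the conditional distribution function of $P_{t_i}$, so that $F_i(u)\le u$. We may write $P_{t_i}=F_i^{-1}(U_i)$ with independent uniform variables $U_i$. Then $P_{t_i}\le u$ exactly when $U_i\le F_i(u)$. In particular, $U_i\le F_i(P_{t_i})\le P_{t_i}$.

For $y\in\{0,1\}^n$, run the rule with the null decisions set to $y$ and the other decisions computed from their p-values. By monotonicity and induction on time, every level and every decision is nondecreasing in $y$, and hence so is $R$. Therefore $a_i(y)=F_i(\alpha_{t_i}(y))$ defines a monotone system with $a_i\le\alpha_{t_i}$. The actual null decisions $Y$ satisfy
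$$Y_i=\mathbf 1\{U_i\le a_i(Y)\},\qquad V=\sum_iY_i,\qquad a(Y)\le A.\tag{5}$$

**Proof of Lemma 1.** Take a Poisson process of unit intensity on $[n]\times(0,\infty)^2$. Call the coordinates of a point its label, height and birth time. For $\tau>0$, define $S_\tau\subseteq[n]$ recursively: $i\in S_\tau$ if some point with label $i$ and height at most $a_i(S_\tau\cap[i-1])$ is born by time $\tau$. By monotonicity and induction on $i$, we have $S_\tau\subseteq S_{\tau'}$ whenever $\tau\le\tau'$.

Fix $S$ with $|S|=k$ and $a(S)>0$. Call a point *eligible for $S$* if its height is at most $a_i(S)$, where $i$ is its label. Eligible points are born at rate $a(S)$. Their labels are independent, and each equals $i$ with probability $a_i(S)/a(S)$. Let $E_S$ be the event that the labels of the first $k$ eligible points are the $k$ elements of $S$ in some order. Then
$$\Pr[E_S]=k!\prod_{i\in S}\frac{a_i(S)}{a(S)}.$$

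On $E_S$, let $\tau$ be the birth time of the $k$th eligible point. We claim that $S_\tau=S$. If the two sets agree on $[i-1]$, the threshold used at $i$ is $a_i(S)$. So $i\in S_\tau$ exactly when an eligible point with label $i$ is born by time $\tau$, which happens exactly when $i\in S$. The claim follows by induction.

The chain $(S_\tau)$ contains at most one set of size $k$. The events $E_S$ are therefore disjoint, and their probabilities sum to at most one. ∎

**Proof of Theorem 1.** For $S\subseteq[n]$, let $Y^S$ solve the recursion in (5) with $U_i$ replaced by $0$ for all $i\in S$. Put $\tilde a_i(S)=a_i(Y^S)$. For fixed $U$, induction shows that $Y^S$ is nondecreasing in $S$ and that its first $i-1$ coordinates depend only on $S\cap[i-1]$. Thus $(\tilde a_i)$ is a monotone system for every value of $U$.

By induction on the index,
$$\{Y_i=1\text{ for all }i\in S\}=\{U_i\le\tilde a_i(S)\text{ for all }i\in S\},$$
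and $Y=Y^S$ on this event. The vector $Y^S$ does not depend on $(U_i)_{i\in S}$. Integrating out these variables gives, for $|S|=k$,
$$\mathbb E\left[\frac{\prod_{i\in S}Y_i}{a(Y)^k}\right]=\mathbb E\left[\prod_{i\in S}\frac{\tilde a_i(S)}{\tilde a(S)}\right].$$
Now $(V)_k=k!\sum_{|S|=k}\prod_{i\in S}Y_i$. Summing over $S$ and applying Lemma 1 inside the expectation gives $\mathbb E[(V)_k/a(Y)^k]\le1$. The two claims follow from $a(Y)\le A$ and (4). ∎

**Proof of Lemma 2.** Let $0<s'<s$. After rescaling, we must compare two readers on $(0,1)$ with $v$ uniform points. The first has allowances $e_i=\ell_i/s$ and the second has allowances $e_i'=\ell_i/s'$. By monotonicity,
$$e_i'(y')\ge e_i(y)\qquad\text{whenever }y'\ge y.\tag{6}$$

Run the first reader as usual. On the same points, run the following modified second reader. It keeps an unread interval $(l,r)$, initially $(0,1)$, and two records $Y$ and $Y'$. In step $i$ it first scans rightwards from $l$ for the distance $e_i(Y)$, and then scans leftwards from $r$. The step ends as soon as one of three things happens.

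- It meets a point. Then $Y_i'=1$, and $Y_i=1$ exactly when the point was met in the rightward scan.
- It has scanned the total distance $e_i'(Y')$. Then $Y_i=Y_i'=0$.
- The unread interval becomes empty. Then the construction stops.

While the unread interval is nonempty, we have $Y'\ge Y$. By (6), the allowance is then always large enough to complete the rightward scan. By induction, $l$ and $Y$ are the position and the record of the first reader. Consequently, if the first reader reaches $1$, the modified reader empties its interval.

It remains to find the law of the modified reader. Suppose that, given everything scanned before step $i$, the $j$ unread points are independent and uniform on $(l,r)$. The scanning order in step $i$ is determined by what has already been scanned, and it maps $(l,r)$ onto $(0,r-l)$ preserving length. The scanning distance to the first point is therefore distributed as the minimum of $j$ uniform variables on $(0,r-l)$, taken to be infinite if $j=0$. Given the outcome of the step, the remaining points are again independent and uniform on the new unread interval.

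Hence $Y'$, the number of unread points and the unread length have the same joint transition law as for an ordinary reader with allowances $(e_i')$. The modified reader thus empties its interval with probability $J_v(s')$, and so $J_v(s)\le J_v(s')$. ∎

**Proof of Theorem 2.** Put $\xi_i=-\log(1-U_i)$ and $\ell_i=-\log(1-a_i)$. The $\xi_i$ are independent standard exponential variables, $(\ell_i)$ is a monotone system, and $Y_i=\mathbf 1\{\xi_i\le\ell_i(Y)\}$. Since $U_i\le P_{t_i}$ and $a_i\le\alpha_{t_i}$,
$$\Lambda_0:=\sum_i\min\{\xi_i,\ell_i(Y)\}\le\Lambda.$$
For $v\ge1$, the inequality $v>q_\delta(s)$ means $\Pr[\sigma_v\le s]\le\delta$, that is, $s\le\Gamma_v$. It therefore suffices to prove
$$\Pr[V\ge1,\ \Lambda_0\le\Gamma_V]\le\delta.\tag{7}$$

By the strong Markov property, $(Y,\Lambda_0)$ has the law of the record and final position of a reader with allowances $(\ell_i)$ run on the Poisson process $N$. We use this realization, in which $V=N(\Lambda_0)$.

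Let $\chi(s)=\mathbf 1\{s<\Gamma_{N(s)}\}$, so that $\chi(0)=0$. Almost surely no arrival time equals any $\Gamma_v$. The right-continuous process $\chi$ jumps up exactly at the arrivals $\sigma_{v+1}$ that lie in $(\Gamma_v,\Gamma_{v+1})$. It jumps down exactly at the times $\Gamma_v$, $v\ge1$, for which $N(\Gamma_v)=v$. Adding the jumps up to $\Lambda_0$ gives
$$\chi(\Lambda_0)=\sum_{v=0}^{n-1}\mathbf 1\{\Gamma_v<\sigma_{v+1}<\Gamma_{v+1},\ \Lambda_0\ge\sigma_{v+1}\}-\sum_{v=1}^{n}\mathbf 1\{N(\Gamma_v)=v,\ \Lambda_0\ge\Gamma_v\}.$$

Whether the reader reaches $s$ depends only on the points in $(0,s)$. Given either $\sigma_{v+1}=s$ or $N(s)=v$, these are $v$ independent uniform points. Let $p_v(s)=e^{-s}s^v/v!$, which is both the density of $\sigma_{v+1}$ and the probability that $N(s)=v$. Taking expectations,
$$\Pr[\Lambda_0<\Gamma_V]=\sum_{v=0}^{n-1}\int_{\Gamma_v}^{\Gamma_{v+1}}J_v(s)p_v(s)\,ds-\sum_{v=1}^{n}J_v(\Gamma_v)p_v(\Gamma_v).\tag{8}$$
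For $v\ge1$, the definition of the quantiles gives
$$\int_{\Gamma_v}^{\Gamma_{v+1}}p_v(s)\,ds=\delta-\Pr[N(\Gamma_v)\ge v+1]=p_v(\Gamma_v).$$
By Lemma 2, each integral in (8) with $v\ge1$ is therefore at most the subtracted term with the same index. The integral with $v=0$ is at most $\Pr[\sigma_1\le\Gamma_1]=\delta$. So $\Pr[\Lambda_0<\Gamma_V]\le\delta$.

For $v\ge1$, the quantile $\Gamma_v$ is strictly increasing in $\delta$. Applying the last bound at $\delta'>\delta$ and letting $\delta'\downarrow\delta$ proves (7).

For the converse, test $n$ independent uniform nulls, each at level $1-e^{-s/n}$. Then $\Lambda\le s$, so a valid nondecreasing $q$ has $\Pr[V>q(s)]\le\delta$. As $n\to\infty$, the integer variable $V$ converges in law to $N(s)$. Hence $q(s)\ge q_\delta(s)$. ∎

**Proof of Theorem 3.** *Step 1: bounding the net charges.* We find weights $\lambda_t\in[1/\kappa,1]$, depending on the same arguments as $\alpha_t$, such that
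$$(1-\eta)(R_t-C_t)\le\lambda_t(R_t-\alpha_t).\tag{9}$$
For a rule of LORD type, with $\eta=0$, take $\lambda_t=1$ and use (4).

In general, let $g_t=1-b_t+\psi_t\ge1-\alpha$ and $\lambda_t=\min\{1,(1-\eta)g_t\}$. By (2),
$$R_t-C_t=g_tR_t-\phi_t\le g_t(R_t-\alpha_t).$$
This proves (9) when $(1-\eta)g_t\le1$. Otherwise $\lambda_t=1$, and there are two cases. If $R_t=0$, the left side of (9) is at most $-(1-\eta)g_t\alpha_t\le-\alpha_t$. If $R_t=1$, it is at most $1-\eta\le1-\alpha_t$, because $C_t\ge0$.

*Step 2: a change of measure.* From now on, index $\alpha_t$ and $\lambda_t$ by the null index $i$. For $\theta\ge0$, let $Q_\theta$ be the law on $\{0,1\}^n$ under which, given the earlier coordinates, $Y_i=1$ has probability
$$\pi_i^\theta=\frac{a_ie^{\theta\lambda_i}}{1+a_i(e^{\theta\lambda_i}-1)}.$$
Its density with respect to the true law of $Y$ is
$$L_\theta=\prod_i\frac{e^{\theta\lambda_iY_i}}{1+a_i(e^{\theta\lambda_i}-1)}.$$

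Suppose that $\theta\ge\kappa\theta'$ and $y\ge y'$. Then $\theta\lambda_i(y)\ge\theta'\ge\theta'\lambda_i(y')$ and $a_i(y)\ge a_i(y')$, so $\pi_i^\theta(y)\ge\pi_i^{\theta'}(y')$. If both laws are generated from the same uniform variables, the sample from $Q_\theta$ therefore dominates the sample from $Q_{\theta'}$. Since $R$ is nondecreasing in $Y$, we get $Q_\theta[R\ge r]\ge Q_{\theta'}[R\ge r]$ for all $r$. This also holds when $\theta=\theta'$. Hence
$$\mathbb E[L_{\theta_R}]=\sum_{r=0}^TQ_{\theta_r}[R=r]\le\sum_{r=0}^T\Bigl(Q_{\theta_r}[R\ge r]-Q_{\theta_{r+1}}[R\ge r+1]\Bigr)=1.\tag{10}$$

*Step 3: proof of (a).* Let $M=\sum_i\lambda_i(Y_i-\alpha_i)$. By (9) and (3), $M\ge(1-\eta)D$. It follows that
$$\sum_i\lambda_i\alpha_i\le V-M\le\alpha\bar R+\eta D.$$
We have $\log(1+u)\le u$, $a_i\le\alpha_i$, and $h(\lambda_i\theta)\le\lambda_ih(\theta)$ by convexity. So for every $\theta\ge0$,
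$$\log L_\theta\ge\theta M-h(\theta)\sum_i\lambda_i\alpha_i\ge\bigl[(1-\eta)\theta-\eta h(\theta)\bigr]D-\alpha\bar R\,h(\theta).$$
Together with (10), this proves (a).

*Step 4: proof of (b).* Let $\rho=\eta/(1-\eta)$. For each $r$ put
$$\mu=\alpha(r\vee1),\qquad s=\sqrt{\frac{\mu}{2x}},\qquad u=s+\rho,\qquad \theta_r^*=\frac1{u+1/3}.$$
Let $\theta_r$ be the largest integer power of $\kappa$ not exceeding $\theta_r^*$, or $\theta_r=\theta_r^*$ if $\kappa=1$. Since $\theta_r^*$ is nonincreasing in $r$, the sequence $(\theta_r)$ meets the condition in (a).

The function $h(\theta)/\theta$ is increasing, and it is at most $\theta/(2(1-\theta/3))$ for $0<\theta<3$. Thus
$$\frac{h(\theta_r)}{\theta_r}\le\frac1{2u},\qquad \frac1{\theta_r}\le\kappa\Bigl(u+\frac13\Bigr).$$
The coefficient of $D$ in (a) is at least $\theta_r(1-\eta)(1-\rho/(2u))$, which is positive. By Markov's inequality, with probability at least $1-e^{-x}$ and with all quantities evaluated at $r=R$,
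$$D\le\frac{x/\theta_r+\mu h(\theta_r)/\theta_r}{(1-\eta)(1-\rho/(2u))}\le\frac{\kappa}{1-\eta}\cdot\frac{xu(u+1/3)+\mu/2}{w},\qquad w=s+\frac\rho2.$$
Here $\mu/(2w)\le xs$. Since $u=w+\rho/2$ and $\rho/2\le w$,
$$\frac{u(u+1/3)}{w}=w+\rho+\frac13+\frac{\rho}{2w}\Bigl(\frac\rho2+\frac13\Bigr)\le s+2\rho+\frac23\le s+\frac2{1-\eta}.$$
When $\rho=0$, the left side equals $s+1/3$. In both cases $D\le\frac{\kappa}{1-\eta}(2xs+cx)$, where $2xs=\sqrt{2\alpha\bar Rx}$. Dividing by $\bar R$ proves (b). ∎

## Appendix B: Missing Details from Section 4

**Proof of Theorem 4.** *The budget.* The constant $w_0$ is a convex minorant of $\beta$, so $B_\delta\ge w_0=B_\delta(0)$. By convexity, $0\le c_1\le c_2\le\cdots$. Since $B_\delta(r)\le\alpha r$ for all $r\ge1$, we have $c_1\le\alpha-w_0$ and $c_r\le\alpha$ for every $r$.

The Berry–Esseen theorem gives $\Gamma_v=v-z_\delta\sqrt v+O(1)$. As $z_\delta>0$, it follows that $\beta(r)=\alpha r-z_\delta\sqrt{\alpha r}+O(1)$. The function $\alpha r-z_\delta\sqrt{\alpha r}$ is convex, so subtracting a large constant makes it a convex minorant of $\beta$. Since $B_\delta$ lies between this minorant and $\beta$, it has the stated expansion.

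*The guarantees.* Let a monotone rule obey $B_\delta$. Both $A$ and $\Lambda$ are at most $\sum_{t\le T}\ell_t\le B_\delta(R)$. Thus $A\le\alpha\bar R$, and Theorem 1 with $k=1$ gives $\mathrm{FDR}\le\alpha$.

If $\mathrm{FDP}>\alpha$, then $R\ge1$ and $V\ge\lfloor\alpha R\rfloor+1$. Therefore
$$\Lambda\le B_\delta(R)\le\Gamma_{\lfloor\alpha R\rfloor+1}\le\Gamma_V,$$
which means $V>q_\delta(\Lambda)$. By Theorem 2, this has probability at most $\delta$.

*The rule.* The numbers $\gamma_{s,t}\ge0$ depend only on the contexts. Each product $R_sc_{R(s)}$ is nondecreasing in the decisions, because $(c_r)$ is nonnegative and nondecreasing. So the rule is monotone. The sum $\sum_{t>s}\gamma_{s,t}$ telescopes and is at most one, which gives
$$\sum_{i\le t}\alpha_i\le\sum_{i\le t}\ell_i\le w_0+\sum_{j=1}^{R(t-1)}c_j=B_\delta(R(t-1)).$$
The rule thus obeys $B_\delta$. Also $W(t-1)=B_\delta(R(t-1))-\sum_{i<t}\alpha_i\ge\alpha_t$, which is (1). The bounds on $c_r$ give $\psi_t\le b_t$, which implies (2). ∎

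## Appendix C: Missing Details from Section 5

**Proof of Proposition 1.** Let the contexts be constant. The first $m$ hypotheses are non-null with p-value $0$, and the rest are independent uniform nulls. For $\varepsilon>0$, use the rule
$$\ell_t=\varepsilon\,\mathbf 1\{0<(t-m)\varepsilon\le B(R(t-1))\},\qquad \alpha_t=1-e^{-\ell_t}.$$
It is monotone. It obeys $B$, as one sees by considering the last index up to $t$ with a positive level. From time $m$ on, $R=m+V$.

The event in the proposition is $\{f(V)>0\}$, where
$$f(j)=j-\alpha(m+j)-y\sqrt{\alpha(m+j)}.$$
For large $m$ we have $f(0)<0$. Moreover $f$ is convex if $y\ge0$ and increasing if $y<0$. So the event is $\{V\ge v\}$, where $v$ is the least positive integer with $f(v)>0$.

As $m\to\infty$, we have $v\to\infty$. The increments of $f$ are bounded, so $f(v)=O(1)$ and $\alpha(m+v)=v-y\sqrt v+O(1)$. Hence there is a constant $K_0$ such that, for large $m$ and all $1\le j\le v$,
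$$B(m+j-1)\ge v-(y+z)\sqrt v-\alpha(v-j)-K_0.\tag{11}$$

Let $I_j$ be the position, among the nulls, of the $j$th null p-value that is at most $1-e^{-\varepsilon}$. If $\varepsilon I_j\le B(m+j-1)$ for all $j\le v$, then by induction these $v$ nulls are all rejected by time $T_m=m+\lceil B(m+v)/\varepsilon\rceil$. As $\varepsilon\to0$, the vector $(\varepsilon I_j)_{j\le v}$ converges in law to $(\sigma_j)_{j\le v}$. For small enough $\varepsilon=\varepsilon(m)$, therefore,
$$\Pr[V(T_m)\ge v]\ge\Pr[\sigma_j<B(m+j-1)\text{ for all }j\le v]-1/m.$$

By (11), the event on the right holds whenever
$$\sigma_v+M_v<v-(y+z)\sqrt v-K_0,\qquad M_v=\max_{1\le j\le v}\{\alpha(v-j)-(\sigma_v-\sigma_j)\}.$$
The variable $M_v$ is nonnegative and is stochastically bounded by the supremum of a random walk with drift $\alpha-1<0$, which is almost surely finite. By the central limit theorem for $\sigma_v$, the probability of the last event tends to $\Phi(-y-z)$. ∎

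**Proof of Proposition 2.** Take $\phi_t=\alpha_t$ and $\psi_t=b_t$, with constant contexts. The stream begins with two non-nulls with p-value $0$. They are tested at level $0$ and rejected, after which the wealth is $2\alpha$.

The rest of the stream comes in rounds $k=1,2,\dots$. Round $k$ consists of an independent uniform null followed by a non-null with p-value $\alpha2^{-k}$. The null is tested at level $\alpha$. The non-null is tested at level $\alpha2^{-k}$ if the null was accepted, and at level $0$ otherwise.

Each round yields exactly one discovery, earns $\alpha$, and costs at most $\alpha(1+2^{-k})$. The wealth at the start of round $k$ is therefore at least $\alpha(1+2^{-(k-1)})$, which covers the round. So (1) and (2) hold.

After $k$ rounds, $R=k+2$ and $V$ is a sum of $k$ independent Bernoulli$(\alpha)$ variables. The rule can compute this sum from its own decisions. By the law of the iterated logarithm, almost surely there is a round at whose end
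$$R\ge r_0\qquad\text{and}\qquad V>\alpha R+K\sqrt{\alpha R\log\log R}.$$
After the first such round, set all levels to zero. Almost surely no further rejection occurs, so both inequalities hold at every later time. Their probability at time $T$ therefore tends to one. ∎
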